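# Exact Polynomial-Time Sampling of Non-Degenerate Directed Hypergraphs with Varied Hyperedges of Equal Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The configuration model for non-degenerate directed hypergraphs fixes all degrees and hyperedge dimensions, and forbids a node from being in both the tail and the head of a hyperedge. The swap chain used to sample from it can be reducible, and for arbitrary dimensions it is NP-hard even to decide whether the model is empty. We give an exactly uniform sampler, running in expected polynomial time, for the case in which all hyperedges have the same tail dimension and the same head dimension. There is no bound on the dimensions, the density, or the irregularity of the degrees. The one further assumption is that the hyperedges are *varied*: for a fixed $\varepsilon>0$, a tail, head, or node set shared by more than a $1-\varepsilon$ fraction of them is shared by all. The result extends to annotated hypergraphs with any fixed number of roles, and yields a fully polynomial randomized approximation scheme for counting them. The proof shows that a maximum-entropy formula estimates the count within a polynomial factor.

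**Keywords:** Annotated Hypergraphs · Approximate Counting · Exact Sampling · Maximum Entropy · Null Models

## 1 Introduction

To decide whether a feature of a network is explained by its degrees, one compares the network with random ones that have the same degrees. In many directed hypergraphs (dihypergraphs) a node cannot be on both sides of a hyperedge, and the random networks should obey the same rule. Abuissa, Riondato, and Upfal [1] show that ignoring this *non-degeneracy* constraint can change the outcome of a test.

Their sampler, DiNgHy, runs a Markov chain that swaps nodes between hyperedges. They give a sufficient condition for its irreducibility. They leave open its mixing time, as well as the case of *annotated* hypergraphs [7] with a general number $k$ of roles. Both questions concern the guarantee that a statistical test needs: samples from the right distribution, obtained in polynomial time.

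**Contributions.** We provide this guarantee when all hyperedges have the same *shape*, i.e., the same dimension in each role. Throughout, $k$ and $\varepsilon>0$ are fixed.

- For $\varepsilon$-varied hypergraphs of one shape (Def. 2), we give an exactly uniform sampler with expected polynomial running time, and a fully polynomial randomized approximation scheme (FPRAS) for the size of the null model (Corol. 1). The class contains dense hypergraphs, hypergraphs with hubs of any degree, and inputs from which DiNgHy cannot move (Sect. 4.5).
- Under the corresponding condition on the degrees (Def. 1), we estimate the size of the null model within a polynomial factor (Thm. 1). The estimate says that the degree constraints of different nodes behave almost as independent events, at every density.
- For hypergraphs with several shapes, we sample from the finer null model that fixes the degrees within each shape, provided each shape class is $\varepsilon$-varied (Sect. 5).

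The exponents of our polynomials depend on $k$ and $\varepsilon$ and are large, so the results are theoretical. We treat edge-ordered hypergraphs only, and we do not bound the mixing time of DiNgHy.

## 2 Related Work

With one role, the null model consists of the bipartite graphs with given degrees. These can be sampled in polynomial time through perfect matchings [14]. The swap chain mixes rapidly when one side is regular [16], and indeed for all degrees [9]. Dihypergraphs that may be degenerate [19] are independent pairs of such graphs.

Non-degeneracy couples the two graphs. Dürr et al. [8] show that deciding whether the coupled constraints can be met is NP-hard. Hence, unless NP = RP, there is no FPRAS for arbitrary shapes, even with two roles.

The closest work is by Aksen et al. [2], who study hypergraphs of one shape under the name *half-regular factorizations*. They settle existence, pose the sampling problem, and construct an irreducible chain with polynomially bounded inverse acceptance ratios. That bound does not control the mixing time.

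Greenhill and Makai [10] enumerate non-degenerate dihypergraphs asymptotically, and Kryven et al. [15] sample them asymptotically uniformly. Both allow several shapes, but need degrees and dimensions below roughly the fourth root of the number of incidences. Bounded dimensions can be handled by dynamic programming, as in [17]. For dihypergraphs of one shape with single-node tails, one can fix the tails and apply [14]. To our knowledge, no polynomial-time sampler was known for a general shape with two or more roles.

Several of our ingredients are classical. Drawing a table line by line from conditioned product distributions is the method of Chen et al. [6]. Blanchet [5] analyzes it for sparse binary tables through an approximate counting formula, and it can fail for general margins [4]. Turning a recursive upper bound into an exact sampler is a technique of Huber [13]. Our estimate is of maximum-entropy [3] and Bethe [22] type, and we compute it along the lines of [21]. Lemma 2 is a many-symbol relative of Hájek's estimates for rejective sampling [12]. The main new steps are a recurrence that holds at all densities (Lemma 3), and a reordering argument that lets us use it on every hypergraph in the null model (Lemma 6).

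## 3 Preliminaries

### 3.1 Annotated Hypergraphs

Let $q=k+1$. A non-degenerate hyperedge on the nodes $[n]$ is a *word* $R\in[q]^n$. The symbol $R_v$ is the role of node $v$, and the symbol $q$ means that $v$ is absent. An edge-ordered hypergraph is a sequence $(R^1,\dots,R^m)$ of words. Dihypergraphs are the case $q=3$.

The *shape* of a word is the vector $a\in\mathbb Z^q$ of its symbol counts. Fix $a$, and let $\mathcal R$ be the set of words of shape $a$. We identify a word with its $n\times q$ indicator matrix, and set
$$\mathcal P=\Big\{p\in\mathbb R_{\ge0}^{n\times q}:\ \sum_i p_{vi}=1\ \ \forall v,\quad \sum_v p_{vi}=a_i\ \ \forall i\Big\}.$$
A *state of size $r$* is an integer matrix $d\in r\mathcal P$, and its *profile* is $d/r$. Let $N(d)$ be the number of sequences of $r$ words of $\mathcal R$ with sum $d$. The sum of the hyperedges of a hypergraph is its degree matrix. So for $q=3$ these sequences are exactly the elements of the null model of [1, Sect. 4].

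**Fact 1.** *The vertices of $\mathcal P$ are the words in $\mathcal R$, and $N(d)\ge1$ for every state $d$.*

Both claims follow from total unimodularity; see also [2, Thm. 3.2].

A *cut* is a non-empty proper subset $S$ of $[q]$. For a row-stochastic matrix $p$, write $p_v(S)=\sum_{i\in S}p_{vi}$ and
$$\sigma_S(p)=\sum_v p_v(S)\,(1-p_v(S)).$$

**Definition 1.** The matrix $p$ is *$\varepsilon$-spread* if $\sigma_S(p)\ge\varepsilon$ for every cut $S$. A state is $\varepsilon$-spread if its profile is.

**Definition 2.** A hypergraph of one shape is *$\varepsilon$-varied* if, for every cut $S$, either the set $\{v:R_v\in S\}$ is the same for all its hyperedges $R$, or no value of this set occurs in more than a $1-\varepsilon$ fraction of them.

For a dihypergraph these sets are the tail, the head, their union, and the complements of these three.

From now on, $c$ and $C$ denote positive constants that depend only on $q$ and $\varepsilon$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Products, quotients, logarithms, and comparisons of matrices are entrywise, and $0\log0=0$.

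### 3.2 Maximum-Entropy Distributions

For a non-negative $n\times q$ matrix $w$, let
$$Z(w)=\sum_{R\in\mathcal R}\prod_v w_{vR_v},\qquad \mu_w(R)=\frac{\prod_v w_{vR_v}}{Z(w)}\quad(R\in\mathcal R).$$
If a distribution $\nu$ on $\mathcal R$ has mean $p$, and $w$ is positive on the support of $p$, then its entropy is
$$H(\nu)=\log Z(w)-\langle p,\log w\rangle-\mathrm{KL}(\nu\,\|\,\mu_w).\tag{1}$$

**Fact 2.** *For every $p\in\mathcal P$ there is $w\in\mathcal P$, with the same support as $p$, such that $\mu_w$ has mean $p$.*

*Proof.* By Fact 1, $p$ is in the relative interior of the convex hull of the words contained in its support. So it is the mean of a member $\mu_w$ of the exponential family on those words. Scaling rows and columns of $w$ does not change $\mu_w$. A non-negative matrix can be scaled to given margins whenever some non-negative matrix with the same support has those margins [20], and $p$ is such a matrix. □

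We call $w$ the *weights* of $p$, and write $\pi_p=\mu_w$. By (1), $\pi_p$ has maximum entropy among the distributions on $\mathcal R$ with mean $p$. For a state $d$ of size $r$, define
$$F(p)=H(\pi_p)+\langle p,\log p\rangle,\qquad M(d)=\prod_v\frac{r!}{\prod_i d_{vi}!},\qquad B(d)=M(d)\,e^{rF(d/r)}.$$
Subadditivity of entropy gives $F\le0$.

To interpret $B$, draw $r$ independent words from $\pi_{d/r}$, and consider for each node the event that it gets its prescribed degrees. Then $N(d)/B(d)$ is the probability that all $n$ events hold, divided by the product of their probabilities.

## 4 Sampling Hypergraphs of One Shape

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. There is a constant $C$ such that the following hold for every $n$, every shape, and every $\varepsilon$-spread state $d$ of size $m$.*

1. $(nm)^{-C}B(d)\le N(d)\le(nm)^{C}B(d)$.
2. *An exactly uniform hypergraph of that shape with degree matrix $d$ can be drawn in expected time at most $(nm)^C$.*
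3. *$N(d)$ can be estimated within a factor $1\pm\alpha$, with probability at least $3/4$, in time polynomial in $n$, $m$, and $1/\alpha$.*

**Corollary 1.** *For fixed $k$ and $\varepsilon$, parts 2 and 3 hold for the degree matrix of every $\varepsilon$-varied hypergraph of one shape.*

*Proof.* Take two independent uniform hyperedges. Then $\sigma_S(d/m)$ is half the expected size of the symmetric difference of their sets $\{v:R_v\in S\}$. These sets have equal size, so $\sigma_S=0$ or $\sigma_S\ge\varepsilon$.

If $\sigma_S=0$, each node uses only symbols in $S$ or only symbols outside $S$. The null model is then a product of two null models on fewer symbols, whose cuts keep their values of $\sigma$. Repeating this splitting leaves factors that are trivial or $\varepsilon$-spread. □

The idea of the proof of Thm. 1 is as follows. The count satisfies $N(d)=\sum_RN(d-R)$. We show that $B$ satisfies this recurrence up to a factor $1+O(1/r)$ at size $r$, and these factors multiply to a polynomial. The estimate needs the state to stay spread and the removed word not to be an outlier. We show that every hypergraph meets both requirements in an inverse-polynomial fraction of its orderings.

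A spread state has $n,m\ge2$, which we assume below.

### 4.1 The distribution of one hyperedge

Let $w$ be row-stochastic. Under $\mathbb P_w$ the symbols $R_v\sim w_v$ are independent. Let $Y$ be their count vector, and $Y^{-v}$ the count vector without node $v$. Thus $Z(w)=\mathbb P_w(Y=a)$.

Put $\lambda_{ij}=\sum_vw_{vi}w_{vj}$, so that $\sigma_S(w)=\sum_{i\in S,\,j\notin S}\lambda_{ij}$. Define $\delta_w(i,i)=0$ and
$$\delta_w(i,j)=\max_{S\ni i,\ S\not\ni j}(1+\sigma_S(w))^{-1/2},\qquad \Lambda(w)=\min_{\mathcal T}\prod_{ij\in\mathcal T}\delta_w(i,j),$$
where $\mathcal T$ ranges over the spanning trees on $[q]$. Note that $\lambda_{ij}\delta_w(i,j)^2\le1$. If all the $\sigma_S$ change by bounded factors, so do $\delta$ and $\Lambda$.

For $z$ in the torus $\{|z_1|=\dots=|z_q|=1\}$, let
$$\hat w_v=\sum_iw_{vi}z_i,\qquad \mathcal E_v=1-|\hat w_v|^2,\qquad \mathcal E=1+\sum_v\mathcal E_v=1+\sum_{i<j}\lambda_{ij}|z_i-z_j|^2.$$
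Integrals are over this torus, with the uniform probability measure. Since $|\hat w_v|\le e^{-\mathcal E_v/2}$, a product of all but at most two of the $|\hat w_v|$ is at most $Ce^{-\mathcal E/2}$. The next two lemmas are proved in App. A.

**Lemma 1.** *Let $w$ be row-stochastic.*

1. $|z_i-z_j|\le C\delta_w(i,j)\sqrt{\mathcal E}$.
2. $\int\mathcal E^2e^{-\mathcal E/2}\le C\Lambda(w)$.
3. *If $w'\asymp w$, then $Z(w')\le C\Lambda(w)\prod_v\sum_iw'_{vi}$.*

For a spread $p\in\mathcal P$, we measure how unusual a word is by
$$x_S(R)=\frac{1}{2\sigma_S(p)}\sum_v\big|\mathbf 1[R_v\in S]-p_v(S)\big|,\qquad T(R)=1+\sum_Sx_S(R).$$
Under every distribution with mean $p$, each $x_S$ has mean $1$. We can write $T(R)=1+\sum_vT_v(R_v)$, where $0\le T_v\le C$ if $p$ is $\varepsilon$-spread. Let $e_i$ be the $i$-th unit vector.

**Lemma 2.** *Let $p\in\mathcal P$ have weights $w$. Define $\rho_{vi}=\mathbb P_w(Y^{-v}=a-e_i)/Z(w)$, so that $p=w\rho$. Then $Z(w)\ge c\Lambda(w)$. If $p$ is $\varepsilon$-spread, then also*
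$$c\le\rho_{vi}\le C,\qquad |\rho_{vi}-\rho_{vj}|\le C\delta_p(i,j),\qquad \mathbb E_{\pi_p}e^{T}\le C.$$

### 4.2 Removing one hyperedge

**Lemma 3.** *There are constants $c_1,C_1>0$, depending only on $q$ and $\varepsilon$, with the following property. Let $d$ be an $\varepsilon$-spread state of size $r$ with profile $p$. Let $R\in\mathcal R$ satisfy $R\le d$ and $T=T(R)\le c_1r$. Then*
$$\frac{B(d-R)}{B(d)}=\pi_p(R)\,e^{\Phi},\qquad\text{where }|\Phi|\le C_1T^2/r.$$

*Proof.* Let $w,\rho$ be as in Lemma 2, and let $\delta=\delta_p$. Put $t=1/(r-1)$ and $\eta=tT$. Then $t\le\eta\le2c_1$, so we may assume $\eta$ is as small as we need. The profile of $d-R$ is $p'=p+t(p-R)$. We use $w'=p'/\rho$ as approximate weights for $p'$, and then correct their error.

*Step 1: a path from $w$ to $w'$.* Let $D_v=\sum_iw_{vi}\delta(R_v,i)^2\le1$. Since $w\asymp p$, the definition of $T$ gives $\sum_vD_v\le CT$. Write $\rho_v^*=\rho_{vR_v}$. From $\sum_iw_{vi}\rho_{vi}=1$ and Lemma 2 we get $|\rho_v^*-1|\le C\sqrt{D_v}$. Set
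$$b_v=t\Big(1-\frac1{\rho_v^*}\Big)=O(t\sqrt{D_v}),\qquad \tau_v=\frac{t}{\rho_v^*(1+b_v)}=t\big(1+O(\sqrt{D_v})\big),$$
$$w^s_v=w_v+s\,\tau_v(w_v-e_{R_v})\qquad(0\le s\le1).$$
Then $w'_v=(1+b_v)w^1_v$, so every $w^s$ is row-stochastic. Moreover,
$$|\sigma_S(w^s)-\sigma_S(w)|\le\sum_v\tau_v\big|w_v(S)-\mathbf 1[R_v\in S]\big|\le C\eta\,\sigma_S(p).$$
Hence $\sigma_S(w^s)\asymp\sigma_S(p)$, $\delta_{w^s}\asymp\delta$, and $\Lambda(w^s)\asymp\Lambda(w)$.

*Step 2: derivatives along the path.* Fix $s$ and $z$, and let $\mathcal E_v,\mathcal E$ refer to $w^s$. Put
$$g_v=\hat w^s_v,\qquad y_v=\partial_sg_v=\tau_v(\hat w_v-z_{R_v}),\qquad \zeta_v=y_v\bar g_v.$$
By Lemma 1, both $|\hat w_v-z_{R_v}|$ and $|g_v-z_{R_v}|$ are at most $C\sqrt{D_v\mathcal E}$.

Choose arguments $\theta_i$ of the $z_i$ in an interval of length $2\pi-2\pi/q$. Then $|\theta_i-\theta_j|\le C|z_i-z_j|$, and
$$\zeta_v=t(\hat w_v\bar z_{R_v}-1)+O(tD_v\mathcal E)=t\sqrt{-1}\sum_iw_{vi}(\theta_i-\theta_{R_v})+O(tD_v\mathcal E).$$
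The linear terms sum to zero over $v$, because $w$ and $R$ both have column sums $a$. Therefore
$$\Big|\sum_v\zeta_v\Big|\le C\eta\mathcal E,\qquad \sum_v|\zeta_v|^2\le C\eta^2\mathcal E,\qquad |\zeta_v|\le|y_v|\le C\eta.$$

Let $\Pi=\prod_vg_v$, and let subscripts on $\Pi$ list omitted factors. The identity $y_v=\zeta_vg_v+y_v\mathcal E_v$ gives
$$\partial_s\Pi=\Pi\sum_v\zeta_v+\sum_vy_v\mathcal E_v\Pi_v,$$
$$\partial_s^2\Pi=\Pi\Big[\Big(\sum_v\zeta_v\Big)^2-\sum_v\zeta_v^2\Big]+2\sum_uy_u\mathcal E_u\Pi_u\sum_{v\ne u}\zeta_v+\sum_{u\ne v}y_u\mathcal E_u\,y_v\mathcal E_v\,\Pi_{uv}.$$
The first formula also applies with one node omitted throughout. Thus
$$|\partial_s\Pi|,\ |\partial_s\Pi_v|\le C\eta\,\mathcal Ee^{-\mathcal E/2},\qquad |\partial_s^2\Pi|\le C\eta^2\mathcal E^2e^{-\mathcal E/2}.\tag{2}$$

Let $Z_s=Z(w^s)=\int z^{-a}\Pi$. By (2) and Lemmas 1 and 2, $|Z_s'|\le C\eta Z_0$ and $|Z_s''|\le C\eta^2Z_0$. At $s=0$ the definition of $\rho$ gives
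$$\frac{Z_0'}{Z_0}=\sum_v\tau_v(1-\rho_v^*)=-\sum_v\frac{b_v}{1+b_v}.$$
Since $\sum_vb_v^2\le C\eta^2$, we obtain
$$\log\frac{Z(w')}{Z(w)}=\sum_v\Big[\log(1+b_v)-\frac{b_v}{1+b_v}\Big]+O(\eta^2)=O(\eta^2).\tag{3}$$

*Step 3: correcting the mean.* Call a matrix $f$ *$K$-smooth* if $|f_{vi}|\le K$ and $|f_{vi}-f_{vj}|\le K\delta(i,j)$ for all $v,i,j$. The product of a $K$-smooth and a $K'$-smooth matrix is $2KK'$-smooth. The reciprocal of an $O(1)$-smooth matrix with entries at least $c$ is $O(1)$-smooth.

Let $\tilde\rho_{vi}=\mathbb P_{w^1}(Y^{-v}=a-e_i)/Z_1$. Then
$$Z_1\tilde\rho_{vi}-Z_0\rho_{vi}=\int_0^1\!\Big(\int z^{-a}z_i\,\partial_s\Pi_v\Big)\,ds.$$
By (2), Lemmas 1 and 2, and $Z_1/Z_0=1+O(\eta)$, the matrix $\tilde\rho-\rho$ is $O(\eta)$-smooth. The distribution $\tilde\mu=\mu_{w'}=\mu_{w^1}$ has mean $\tilde p=w^1\tilde\rho$. Hence $p'=\tilde p(1+f)$, where
$$f_{vi}=(1+b_v)\rho_{vi}/\tilde\rho_{vi}-1$$
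is $O(\eta)$-smooth.

Choose $\beta=C\eta\le1$ so that $f/\beta$ is $\frac12$-smooth, and extrapolate from $\tilde p$ past $p'$:
$$p''=\tilde p+(p'-\tilde p)/\beta=\tilde p\,(1+f/\beta).$$
This matrix lies in $\mathcal P$ and satisfies $p''\asymp w^1$. So $\sigma_S(p'')\asymp\sigma_S(p)$, and Lemma 2 applies to $p''$ with $c\varepsilon$ in place of $\varepsilon$. Its weights are $w''=p''/\rho''=w^1\varphi$, where $\varphi=\tilde\rho(1+f/\beta)/\rho''$ is $O(1)$-smooth and at least $c$.

Both $w^1$ and $w''$ are row-stochastic, so
$$\sum_v\Big(\sum_iw^1_{vi}\varphi_{vi}^2-1\Big)=\sum_v\sum_{i<j}w^1_{vi}w^1_{vj}(\varphi_{vi}-\varphi_{vj})^2\le C\sum_{i<j}\lambda_{ij}(w^1)\,\delta(i,j)^2\le C.$$
Lemmas 1 and 2 now give
$$\sum_{R'}\frac{\pi_{p''}(R')^2}{\tilde\mu(R')}=\frac{Z(w^1\varphi^2)\,Z(w^1)}{Z(w'')^2}\le C.$$
The mixture $\nu=(1-\beta)\tilde\mu+\beta\pi_{p''}$ has mean exactly $p'$, and
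$$\mathrm{KL}(\nu\,\|\,\tilde\mu)\le\chi^2(\nu\,\|\,\tilde\mu)=\beta^2\chi^2(\pi_{p''}\|\,\tilde\mu)\le C\eta^2.$$

*Step 4: conclusion.* Apply (1) with weights $w'$ to $\nu$ and to $\pi_{p'}$. Together with (3), this gives
$$F(p')=\log Z(w)+\langle p',\log\rho\rangle+O(\eta^2).$$
Also $F(p)=\log Z(w)+\langle p,\log\rho\rangle$ exactly. Therefore
$$(r-1)F(p')-rF(p)=-\log Z(w)-\langle R,\log\rho\rangle+O(T^2/r).$$
Exponentiate, and multiply by $M(d-R)/M(d)=\prod_vp_{vR_v}$. □

The last few hyperedges are handled directly (proof in App. B).

**Lemma 4.** *For every $r_0$ there is $K=K(q,r_0)$ such that every state $d$ of size at most $r_0$ satisfies $n^{-K}\le N(d)/B(d)\le n^K$. For such states, $N(d)$ can be computed, and a uniform sequence drawn, in expected polynomial time.*

### 4.3 Ordering the hyperedges

We may assume that $\varepsilon$ is rational. We fix constants in the following order.

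- Let $\varepsilon_0=\varepsilon/2^{q+5}$.
- For $\varepsilon_0$-spread states, let $c_1,C_1$ be as in Lemma 3, and let $C_2\ge1$ bound $\mathbb E_{\pi_p}e^T$, and hence $\mathbb E_{\pi_p}T^2$. Let $c_2>0$ be such that $\log(1+T_v)\ge2c_2T_v$ for all such states.
- Let $c_0\le\min\{c_1,c_2/C_1,1/4\}$ be a positive rational, and let $L=\lceil2^{q+1}/c_0\rceil$.
- Let $r_0$ be an integer at least $\max\{2^{q+2}L,\ 4C_2/c_0^2\}$.

By Lemma 4 we may assume $m>r_0$.

**Definition 3.** A word $R\in\mathcal R$ is *admissible* for a state $d'$ of size $r$ if $d'$ is $\varepsilon_0$-spread, $R\le d'$, and $T(R)\le c_0r$, with $T$ computed from $d'/r$. A sequence $(R^1,\dots,R^m)$ is *good* if $R^r$ is admissible for $R^1+\dots+R^r$ for every $r>r_0$.

For a state $d'$ of size $r$, let
$$W_S(d')=\frac{r}{r-1}\,\sigma_S(d'/r)=\frac{1}{r(r-1)}\sum_vd'_v(S)\big(r-d'_v(S)\big).$$
Removing $R$ multiplies the last sum by $1-2x/r$, where $x=x_S(R)$. So, when $x\le r/4$,
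$$\frac{W_S(d')}{W_S(d'-R)}=\frac{1-2/r}{1-2x/r}\le\Big(1-\frac2r\Big)\Big(1+\frac{2x}r+\frac{8x^2}{r^2}\Big).\tag{4}$$

**Lemma 5.** *Consider a random process that starts from an $\varepsilon$-spread state, and at each step either removes an admissible word or is killed. It stops on reaching size $r_0$ or a state that is not $\varepsilon_0$-spread. Suppose that at each size $r$, for every $S$, the ratio in (4) has conditional mean at most $1+r_0/r^2$, where the ratio counts as $0$ on killing. Then the process reaches a state that is not $\varepsilon_0$-spread with probability at most $1/4$.*

*Proof.* We have $\prod_{r>r_0}(1+r_0/r^2)\le e$. So the final value of $1/W_S$, counted as $0$ on killing, has mean at most $e/\varepsilon$. A state that is not $\varepsilon_0$-spread has $W_S<2\varepsilon_0$ for some $S$. By Markov's inequality this has probability at most $2^q\cdot2e\varepsilon_0/\varepsilon<1/4$. □

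For a sequence $X$ of $m$ words, let $\psi(X)$ be the fraction of the $m!$ permutations of its positions that make it good.

**Lemma 6.** *If the sum of $X$ is $\varepsilon$-spread, then $\psi(X)\ge m^{-r_0}$.*

*Proof.* Remove the words of $X$ one at a time, as follows. When $r$ remain, mark for each cut $S$ the $L$ remaining words with the largest $x_S$. Then remove a uniformly random unmarked word. At most $L'=2^qL$ words are marked.

Fix $S$, and let $\xi$ be the $L$-th largest value of $x_S$. The values of $x_S$ on the remaining words sum to $r$, so $\xi\le r/L$. Every unmarked word therefore has $T\le1+2^qr/L\le c_0r$, and is admissible. Since $L\ge4$,
$$\sum_{\text{unmarked}}\Big(\frac{2x_S}r+\frac{8x_S^2}{r^2}\Big)\le\frac{2(r-L\xi)}r+\frac{8\xi}r\le2.$$
So the ratio in (4) has mean at most
$$\Big(1-\frac2r\Big)\Big(1+\frac2{r-L'}\Big)\le1+\frac{4L'}{r^2}\le1+\frac{r_0}{r^2}.$$

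By Lemma 5 the process reaches size $r_0$ with probability at least $3/4$. Each order of removal has probability at most $\prod_{r=r_0+1}^m(r-L')^{-1}$. Hence
$$\psi(X)\ge\frac34\prod_{r=r_0+1}^m\Big(1-\frac{L'}r\Big)\ge\frac34\,m^{-2L'}\ge m^{-r_0}.\qquad\square$$

**Lemma 7.** *If $d$ is an $\varepsilon$-spread state of size $m$, then $N(d)\ge(nm)^{-C}B(d)$.*

*Proof.* Starting from $d$, repeatedly draw $R\sim\pi_p$, where $p$ is the current profile. Remove $R$ if $T(R)\le c_0r$, and kill the process otherwise. Stop as in Lemma 5.

We have $\mathbb Ex_S=1$ and $\mathbb Ex_S^2\le C_2$, so the ratio in (4) has mean at most $1+8C_2/r^2$, and Lemma 5 applies. The probability of killing is at most $\sum_{r>r_0}C_2/(c_0r)^2\le1/4$. By Lemma 3, the sum of $|\Phi|$ over all removals has mean at most $C_1C_2\log m$.

Thus, with probability at least $1/4$, the process reaches a state $d'$ of size $r_0$ with $\sum|\Phi|\le4C_1C_2\log m$. By Lemmas 3 and 4, each such run has probability
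$$\frac{B(d')}{B(d)}\,e^{-\sum\Phi}\le(nm)^C\,\frac{N(d')}{B(d)}.$$
The numbers $N(d')$ over distinct runs sum to at most $N(d)$. So $1/4\le(nm)^CN(d)/B(d)$. □

### 4.4 Sampling uniformly from the null model

The next lemma is a computable form of the upper bound in Lemma 3 (proof in App. C).

**Lemma 8.** *One can assign a positive rational $U(d)$ to each $(\varepsilon_0/2)$-spread state $d$ of size $r\ge r_0$, and a distribution $\nu_d$ on $\mathcal R$ to each $\varepsilon_0$-spread state of size $r>r_0$, so that:*

1. *$U(d-R)\le U(d)\,\nu_d(R)$ for every $R$ admissible for $d$, when $r>r_0$;*
2. *$N(d)\le U(d)$ when $r=r_0$;*
3. $U(d)\le(nr)^CB(d)$;
4. *$U(d)$ and $\nu_d(R)$ can be computed exactly, and $\nu_d$ can be sampled exactly, in expected polynomial time.*

An admissible removal reduces each $\sigma_S$ by at most half, so $U(d-R)$ is defined in part 1. Put $\ell=m^{r_0+2}$ and $\Gamma=\ell+m^{r_0}$.

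**Algorithm 1: One trial of the sampler**

*Input:* an $\varepsilon$-spread state $d$ of size $m>r_0$. *Output:* a hypergraph, or failure.

1. Set $d'\leftarrow d$.
2. For $r=m,m-1,\dots,r_0+1$:
   - Fail if $d'$ is not $\varepsilon_0$-spread.
   - Draw $R^r\sim\nu_{d'}$, and fail if it is not admissible for $d'$.
   - Continue with probability $U(d'-R^r)/\big(U(d')\nu_{d'}(R^r)\big)$, and otherwise fail.
   - Set $d'\leftarrow d'-R^r$.
3. Continue with probability $N(d')/U(d')$, and otherwise fail. Draw $(R^1,\dots,R^{r_0})$ uniformly among the sequences with sum $d'$. Let $X=(R^1,\dots,R^m)$.
4. Test up to $\ell$ independent uniform reorderings of $X$. Let $Q$ be the index of the first good one. If none is good, compute $\psi(X)$ by trying all permutations, and let $Q=\ell+1/\psi(X)$.
5. With probability $Q/\Gamma$, return a fresh uniform reordering of $X$. Otherwise fail.

*Proof (of Thm. 1).* By Lemmas 6 and 8, every probability in the algorithm is at most $1$. The ratios in steps 2 and 3 telescope. So each good sequence with sum $d$ reaches step 4 with probability exactly $1/U(d)$, and no other sequence does.

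The index of the first good reordering in an unlimited series of tests is geometric, with mean $1/\psi(X)$. Given that it exceeds $\ell$, its mean is $\ell+1/\psi(X)$. Hence $\mathbb EQ=1/\psi(X)$.

Fix any sequence with sum $d$, and let $\mathcal O$ be the set of its distinct reorderings. The function $\psi$ is constant and positive on $\mathcal O$, and exactly $\psi|\mathcal O|$ members of $\mathcal O$ are good. So the fixed sequence is returned with probability
$$\psi|\mathcal O|\cdot\frac1{U(d)}\cdot\frac1{\psi\Gamma}\cdot\frac1{|\mathcal O|}=\frac1{U(d)\Gamma}.$$
A successful trial is therefore exactly uniform, and a trial succeeds with probability $N(d)/(U(d)\Gamma)$.

This probability is at most $1$, which by Lemma 8 gives the upper bound in part 1. Lemma 7 gives the lower bound, and with Lemma 8 it shows that the success probability is at least $(nm)^{-C}$.

The enumeration in step 4 occurs with probability at most $(1-m^{-r_0})^\ell\le e^{-m^2}$, so a trial takes expected polynomial time. Repeating trials until one succeeds proves part 2.

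For part 3, run $O((nm)^C/\alpha^2)$ trials and multiply the fraction of successes by $U(d)\Gamma$. Chebyshev's inequality bounds the error. Stopping the computation at a large constant multiple of the bound on its expected time makes the time bound deterministic. □

### 4.5 An illustrative example

Split the nodes into three equal sets $V_1,V_2,V_3$. Take $m/3$ copies of each of the hyperedges $V_1\to V_2$, $V_2\to V_3$, and $V_3\to V_1$. This is a blow-up of the directed triangle discussed in [1].

A tail swap between $V_1\to V_2$ and $V_2\to V_3$ would move a node of $V_2$ into the first hyperedge, which already contains it. A head swap would do the same to the second. By symmetry no swap is allowed, and DiNgHy always returns its input.

Yet this dihypergraph is $\frac23$-varied, and its profile is $\frac23$-spread. By Thm. 1 its null model has $3^{nm}e^{-O((n+m)\log(nm))}$ elements, and Algorithm 1 samples them uniformly.

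## 5 Additional Null Models

**Regular hypergraphs.** Exchanging nodes and hyperedges gives the *dual* hypergraph, and preserves non-degeneracy. Applying Corol. 1 to the dual gives the following.

**Corollary 2.** *Fix $k$ and $\varepsilon$. Suppose that all nodes of a hypergraph have the same vector of degrees by role, and that its dual is $\varepsilon$-varied. Then its null model has an exactly uniform expected-polynomial-time sampler and an FPRAS, whatever the shapes of the hyperedges.*

**Degrees within each shape.** For a hypergraph with several shapes, define the *shape-resolved* null model as follows. It fixes the shape of each hyperedge and, for every node, role, and shape, the number of hyperedges of that shape in which the node has that role. It preserves everything that the model of [1] preserves, and is in general more restrictive. It is a product of one-shape models, so Corol. 1 applies to each factor.

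**Corollary 3.** *Fix $k$ and $\varepsilon$. If the hyperedges of each shape form an $\varepsilon$-varied hypergraph, then the shape-resolved null model has an exactly uniform expected-polynomial-time sampler and an FPRAS. The number of shapes is unrestricted.*

A shape class with at most $1/\varepsilon$ hyperedges is automatically $\varepsilon$-varied.

## 6 Conclusion

For a fixed number of roles and varied hyperedges of one shape, the non-degenerate configuration model can be sampled exactly in expected polynomial time, regardless of density, hubs, or the connectivity of the swap chain. We do not know whether the variedness assumption can be removed. Other directions are to lower the exponents, to treat a bounded number of shapes without resolving the degrees by shape, and to bound the mixing time of the chain of Aksen et al. [2].

## A Derivation of the local estimates

*Proof (of Lemma 1).* Let $\kappa$ be the least $\sigma_S(w)$ over the cuts separating $i$ from $j$. The pairs with $\lambda\ge\kappa/q^2$ connect $i$ to $j$, since otherwise the component of $i$ would be a cut of smaller value. Summing along a path gives $\kappa|z_i-z_j|^2\le C\mathcal E$. Also $|z_i-z_j|^2\le4\mathcal E$, and part 1 follows.

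Take a tree attaining $\Lambda(w)$. The arguments $\theta_{ij}\in[-\pi,\pi]$ of $z_i/z_j$ on its edges are independent and uniform. By part 1, $\mathcal E\ge c\sum_{ij}\theta_{ij}^2/\delta_w(i,j)^2$. Since $\mathcal E^2e^{-\mathcal E/2}\le Ce^{-\mathcal E/4}$, part 2 follows by Gaussian integration.

In particular, $Z(w)=\int z^{-a}\prod_v\hat w_v\le C\Lambda(w)$. Applying this to $w'$ with its rows normalized gives part 3. □

**Lemma 9.** *Let $w$ be row-stochastic and $A=\sum_vA_v(R_v)$. For every $y$,*
$$\mathbb E_w\big[(A-\mathbb E_wA)^2\,\mathbf 1[Y=y]\big]\le C\Lambda(w)\operatorname{Var}_wA.$$

*Proof.* Assume each $A_v$ has mean zero. Then $|\mathbb E[A_vz_{R_v}]|\le\sqrt{\mathcal E_v\operatorname{Var}A_v}$. Expanding the square and using Cauchy–Schwarz,
$$|\mathbb E[A^2z^Y]|\le Ce^{-\mathcal E/2}\Big(\operatorname{Var}A+\Big(\sum_v\sqrt{\mathcal E_v\operatorname{Var}A_v}\Big)^2\Big)\le C\mathcal Ee^{-\mathcal E/2}\operatorname{Var}A.$$
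Integrate against $z^{-y}$. □

**Lemma 10.** *Let $w$ be row-stochastic with $n$ rows, and let $y\in\mathbb Z^q$ sum to $n$. If $\mathbb P_w(Y(S)\ge y(S))\ge\gamma>0$ for every cut $S$, then $\mathbb P_w(Y=y)\ge c\Lambda(w)$, where $c$ depends only on $q$ and $\gamma$.*

*Proof.* We use induction on $q$; the case $q=1$ is trivial. Relabel the symbols so that $\lambda=\lambda_{12}$ is the largest $\lambda_{ij}$ with $i\ne j$. Let $K=K(q,\gamma)$ be large.

*Case $\lambda\ge K$.* Merge symbol $2$ into symbol $1$, and mark the merged objects with a star. The hypothesis is inherited, so $\mathbb P(Y^*=y^*)\ge c\Lambda(w^*)$.

Given $R^*$, the count $Y_1$ is a sum of independent Bernoulli variables. Its conditional mean $A$ and variance $V$ are sums of functions of the individual $R^*_v$. They satisfy
$$\operatorname{Var}A+\mathbb EV=\operatorname{Var}Y_1\le q\lambda,\qquad \mathbb EV\ge\lambda,\qquad \operatorname{Var}V\le\mathbb EV.$$
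The hypothesis for $\{1\}$ and its complement, with Chebyshev's inequality, gives $|\mathbb EA-y_1|\le\sqrt{q\lambda/\gamma}$.

Apply Lemma 9 to $w^*$. Conditionally on $Y^*=y^*$, with probability at least $1/2$ we have $|A-y_1|\le C\sqrt\lambda$ and $|V-\mathbb EV|\le C\sqrt\lambda$. The local limit theorem for Bernoulli sums (see [18]) states that
$$\mathbb P(Y_1=y_1\mid R^*)=(2\pi V)^{-1/2}e^{-(y_1-A)^2/(2V)}+O(1/V),$$
with an absolute constant. For large $K$ this is at least $c/\sqrt\lambda$ on the above event. So $\mathbb P(Y=y)\ge c\Lambda(w^*)/\sqrt\lambda$.

Every cut separating $1$ from $2$ has value at least $\lambda$, and every cut has value at most $q^2\lambda$. Hence $\delta_w(1,2)\le\lambda^{-1/2}$, and $\delta_w(i,j)\le q\,\delta_{w^*}(i,j)$ for $i,j\ne2$. Adding the edge $12$ to an optimal tree for $w^*$ gives $\Lambda(w)\le C\Lambda(w^*)/\sqrt\lambda$, as needed.

*Case $\lambda<K$.* The hypothesis implies $y\ge0$. Choose $h$ with $2^q(1-\gamma)^h\le1/2$, and draw $h$ independent words from $\mathbb P_w$. They give each node a list of symbols.

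With probability at least $1/2$, every cut $S$ has $Y(S)\ge y(S)$ in one of the words. Then at least $y(S)$ lists meet $S$, for every $S$. By Hall's theorem some choice from the lists has count vector $y$.

The expected number of nodes on which the words disagree is at most $hq^2K$. So, with probability at least $1/4$, such a choice exists and there are at most $4hq^2K$ such nodes.

Now let each node independently copy its symbol from a uniformly chosen one of the $h$ words. The result has distribution $\mathbb P_w$. It has count vector $y$ with probability at least $\frac14h^{-4hq^2K}$. Since $\Lambda\le1$, we are done. □

*Proof (of Lemma 2).* Fix a cut $S$. Under $\mathbb P_w$, the integer $\Delta=Y(S)-a(S)$ has mean $0$, variance $\sigma=\sigma_S(w)$, and fourth moment at most $3\sigma^2+\sigma$. If $\sigma>0$, Cauchy–Schwarz and Hölder give
$$\mathbb P(\Delta\ge1)\ge\frac{(\mathbb E|\Delta|)^2}{4\,\mathbb E\Delta^2}\ge\frac{(\mathbb E\Delta^2)^2}{4\,\mathbb E\Delta^4}\ge\frac{\sigma}{4(3\sigma+1)}.\tag{5}$$
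If $\sigma\le1/2$, then $\mathbb P(\Delta=0)\ge1/2$. So $\mathbb P(\Delta\ge0)\ge1/20$ in all cases, and Lemma 10 gives $Z(w)\ge c\Lambda(w)$.

We have $Z(w)\rho_{vi}=\int z^{-a}z_i\prod_{u\ne v}\hat w_u$. By Lemma 1, $\rho_{vi}\le C$ and $|\rho_{vi}-\rho_{vj}|\le C\delta_w(i,j)$.

Now let $p$ be $\varepsilon$-spread. Since $p\le Cw$, we have $\sigma_S(w)\ge c$. If $\Delta\ge1$, then $Y^{-v}(S)\ge a(S)$. So by (5), Lemma 10 applies to $w$ without row $v$, with target $a-e_i$. Deleting a row does not decrease $\Lambda$, and therefore $\rho_{vi}\ge c$. In particular $w\asymp p$ and $\delta_w\asymp\delta_p$.

Finally, $0\le T_v\le C$, so part 3 of Lemma 1 gives
$$\mathbb E_{\pi_p}e^T\le C\prod_v\sum_iw_{vi}e^{T_v(i)}\le C\exp\Big(C\sum_{v,i}p_{vi}T_v(i)\Big)\le C.\qquad\square$$

## B States of bounded size

*Proof (of Lemma 4).* Let $d$ have size $r\le r_0$, profile $p$, and weights $w$. By (1) and Lemma 2,
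$$0\ge F(p)=\log Z(w)+\sum_v\mathrm{KL}(p_v\,\|\,w_v)\ge-C\log n.$$
So it suffices to show $n^{-O(1)}\le N(d)/M(d)\le1$. This ratio is the probability that all hyperedges get shape $a$ when each node independently arranges its $r$ prescribed symbols uniformly at random.

Group the nodes by their degree vector $d_v$. There are boundedly many groups. In a group whose nodes have $h\le q^{r_0}$ possible arrangements, set aside fewer than $h$ nodes so that $h$ divides the number of the others. These others use every arrangement equally often with probability at least $(n+1)^{-h}$, since this is the most likely outcome of a multinomial. In that case, by symmetry, they contribute the same count vector to every hyperedge.

Suppose this happens in every group. The boundedly many nodes set aside then form a state of size $r$ for the residual shape. By Fact 1 they complete it with probability bounded below by a constant.

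For exact counting and sampling, process the nodes in order by dynamic programming, keeping the $r$ partial count vectors. The table has at most $(n+1)^{qr}$ entries per node. □

## C Computing the envelope

*Proof (of Lemma 8).* For rational $w$, dynamic programming over partial count vectors computes $Z(w)$ and samples $\mu_w$ exactly, in expected polynomial time.

Let $p=d/r$ be $(\varepsilon_0/2)$-spread. By (1), for every real matrix $u$,
$$\log Z(pe^u)-\langle p,u\rangle=F(p)+\mathrm{KL}(\pi_p\,\|\,\mu_{pe^u}).$$
The left side is convex. It is minimized at $u=-\log\rho$, which by Lemma 2 lies in a box $\|u\|_\infty\le C$. The ellipsoid method [11] minimizes it to accuracy $2^{-b}$ in time polynomial in $n$, $r$, and $b$.

Every word in the support of $\pi_p$ has probability at least $(c/r)^n$. Take $b=O(n\log r)$ large enough, apply Pinsker's inequality, and round. We obtain deterministically a rational $\tilde B(d)$ and rational weights $w^\sharp$ such that
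$$B(d)\le\tilde B(d)\le(1+1/r)B(d),\qquad \tfrac12\mu_{w^\sharp}\le\pi_p\le(1+1/r)\mu_{w^\sharp}.$$

Now let $d$ be $\varepsilon_0$-spread, and put $J(R)=\prod_v(1+T_v(R_v))$. Then $e^{2c_2(T-1)}\le J\le e^T$. For admissible $R$, Lemma 3 gives $|\Phi|\le C_1T^2/r\le c_2T$. Hence, for an integer constant $C_3$,
$$e^\Phi\le1+\frac{C_1T^2}r\,e^{c_2T}\le1+\frac{C_3J(R)}r.$$

Let $\nu_d(R)$ be proportional to $\mu_{w^\sharp}(R)(1+C_3J(R)/r)$. Since $J$ is a product over the nodes, $\nu_d$ is a rational mixture of two distributions of the form $\mu_w$. So it can be evaluated and sampled exactly. Its normalizing constant is at most $1+2C_2C_3/r$. It follows that, for an integer constant $C_4$ and every admissible $R$,
$$\tilde B(d-R)\le(1+C_4/r)\,\tilde B(d)\,\nu_d(R).$$

With an integer $K$ as in Lemma 4, define
$$U(d)=n^K\,\tilde B(d)\prod_{j=r_0+1}^r(1+C_4/j).$$
Part 1 is the preceding inequality, and part 2 is Lemma 4. Part 3 holds because the product is at most $r^{C_4}$. Part 4 holds by construction. □
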